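# Maximal efficient faces of multiple objective linear programs: a characterization in every dimension and the hardness of listing them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dauer and Gallagher characterized those maximal efficient faces of a polyhedron $\{y\in\mathbb R^k:Hy\ge g\}$ whose active rows are linearly independent. We remove this restriction: an efficient face is maximal exactly when every nonnegative vector in the span of its active rows lies in their cone. For nonnegative $H$, maximality depends only on the zero pattern and rank of these rows. We then show that, when $k$ is part of the input, it is NP-complete to decide whether some maximal efficient face is not a facet, even if all facets, extreme points and extreme rays are supplied. Hence the maximal efficient faces cannot be listed from these data in output-polynomial time unless $\mathsf P=\mathsf{NP}$. The hard instances are cones with $H$ nonnegative, or polytopes with one negative row in $H$.

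*Keywords:* Multiple criteria linear programming; Objective space analysis; Degeneracy; Enumeration complexity

## 1. Introduction

The efficient set of the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Minimize } Cx\quad\text{subject to } x\in X,$$

with $X$ a polyhedron and $C$ a matrix with $k$ rows, is usually reported as a list of maximal efficient faces. Methods for producing this list include those of Bitran and Magnanti [3], Ecker, Hegner and Kouada [7], Armand [1] and Sayın [16]. They identify maximal faces through supporting hyperplanes, through the structure at an efficient vertex, or by a top-down search.

Dauer and Gallagher [6] work in objective space, with a system $Hy\ge g$ describing $Y=C[X]$ or $\tilde Y=Y+\mathbb R^k_+$. In the second case $H$ is nonnegative. Write $\mathrm{id}(F)$ for the index set of the rows active on a face $F$. Their main result [6, Theorem 3.3] says that $F$ is a maximal efficient face *of dimension $k-|\mathrm{id}(F)|$* exactly when the active rows have a strictly positive nonnegative combination and no proper subset of them has one. Their Algorithm MEF uses this to find the maximal efficient faces of dimensions $k-1$ and $k-2$ from the facets, extreme points and rays of $\tilde Y$. They leave two problems open [6, Section 5]: to characterize the remaining maximal efficient faces, and to generate them efficiently.

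This paper solves the first problem. Theorem 3.1 gives a criterion for faces of any dimension and degeneracy which involves only the active rows. It yields a sharp bound on the degeneracy of a maximal efficient face of $\tilde Y$ (Corollary 3.2).

Theorem 5.1 answers the second problem negatively when $k$ is part of the input and $Y$ may be unbounded. Even with the full input of Algorithm MEF, it is NP-complete to decide whether there is any maximal efficient face besides the efficient facets. The same holds for a polytope $Y$ given by its own vertices and facets.

The closest complexity results are the following. Generating the vertices of a polyhedron from its inequalities is hard [12], but here all vertices and rays are given. All bounded faces can be listed efficiently from vertex–facet incidences [10], but they may far outnumber the maximal ones. For a simplicial cone with $H\ge0$, the maximal efficient faces correspond to the minimal transversals of the column supports of $H$. Kobayashi, Kurita and Wasa [14] recently excluded output-polynomial listing of minimal transversals under the Exponential Time Hypothesis (ETH). That problem does have an output-quasi-polynomial algorithm [8], whereas ours has none unless all of $\mathsf{NP}$ is solvable in quasi-polynomial time. Finally, Babin and Kuznetsov [2] proved the analogous dualization problem hard in abstract lattices given by their irreducible elements. Theorem 5.1 obtains this hardness in face lattices. The difficulty is to keep both the number of facets and the number of rays polynomial.

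Section 2 fixes notation and Section 3 contains the characterization. Section 4 applies it to recognizing and listing faces, Section 5 proves the hardness theorem, and Section 6 concludes.

## 2. Efficient faces and normal cones

Throughout, $P=\{y\in\mathbb R^k:Hy\ge g\}$, where $H$ has nonzero rows $h_1,\dots,h_m$. A vector $\lambda$ is *positive*, written $\lambda>0$, if all its components are. A point $y\in P$ is *efficient* if no other $w\in P$ satisfies $w\le y$. A nonempty face is efficient if all its points are, and it is a *maximal efficient face* if no larger face is efficient.

For a nonempty face $F$, let $\mathrm{id}(F)=\{j:h_jy=g_j\text{ for all }y\in F\}$ and put

$$N(F)=\operatorname{cone}\{h_j:j\in\mathrm{id}(F)\},\qquad L(F)=\operatorname{span}\{h_j:j\in\mathrm{id}(F)\}.$$

We use three standard facts (see [17,18]).

- The direction space of $F$ is $L(F)^\perp$, so $\dim L(F)=k-\dim F$.
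- The normal cone $N(F)$ consists of those $\lambda$ for which every point of $F$ minimizes $\lambda y$ over $P$.
- The map $G\mapsto N(G)$ is an inclusion-reversing bijection from the faces of $P$ containing $F$ onto the nonempty faces of $N(F)$.

The next statement is known. Part (a) is [6, Proposition 3.1], and part (b) follows from it by the third fact. For the use of normal cones to generate efficient faces, see Kim and Luc [13].

**Proposition 2.1.** *Let $F$ be a nonempty face of $P$.*

(a) *$F$ is efficient if, and only if, $N(F)$ contains a positive vector. For $H\ge0$ this means $\sum_{j\in\mathrm{id}(F)}h_j>0$.*

(b) *$F$ is a maximal efficient face if, and only if, $N(F)$ contains a positive vector and no proper face of $N(F)$ does.*

If the active rows are independent, each subset of them spans a face of $N(F)$, and (b) becomes the condition of Dauer and Gallagher. If they are dependent, the faces of $N(F)$ are not known in advance. We therefore seek conditions that do not refer to them.

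## 3. Maximal efficient faces of arbitrary dimension

Call a vector *elementary* for a subspace $L$ if it has minimal support among the nonzero vectors of $L\cap\mathbb R^k_+$. These are the vectors that span the extreme rays of $L\cap\mathbb R^k_+$. For $H\ge0$, define the simplicial complex

$$\Delta(F)=\Big\{J\subseteq\mathrm{id}(F):\sum_{j\in J}h_j\not>0\Big\},$$

which depends only on the zero pattern of the active rows. We write $\tilde H_q$ for reduced homology over $\mathbb Z_2$, with the usual convention $\tilde H_{-1}(\{\emptyset\})\neq0$.

**Theorem 3.1.** *Let $F$ be a nonempty face of $P$, and let $r=k-\dim F$.*

(a) *If $F$ is efficient, the following are equivalent:*

(1) *$F$ is a maximal efficient face;*

(2) *$L(F)\cap\mathbb R^k_+\subseteq N(F)$;*

(3) *$P\subseteq\operatorname{aff}(F)+\mathbb R^k_+$.*

(b) *If $H$ is nonnegative, then for any nonempty face $F$, condition (1) is equivalent to each of the following:*

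(4) *$\sum_{j\in\mathrm{id}(F)}h_j>0$, and every elementary vector of $L(F)$ is a positive multiple of an active row;*

(5) *$\tilde H_{r-2}(\Delta(F))\ne0$.*

**Proof.** Write $N=N(F)$ and $L=L(F)$.

(a): Let $O$ be the set of positive vectors of $L$. It is convex and open in $L$, and it meets $N$ because $F$ is efficient. The boundary of $N$ in $L$ is the union of the proper faces of $N$. By Proposition 2.1(b), condition (1) therefore says that $O$ misses this boundary.

If (1) holds, then $O\subseteq N$, since $O$ is connected. As $O$ is nonempty, its closure is $L\cap\mathbb R^k_+$, and (2) follows. If (2) holds, then the open set $O$ lies in $N$, hence in the interior of $N$ relative to $L$. This gives (1).

Now fix $y_0\in F$. Condition (3) says that $P-y_0\subseteq L^\perp+\mathbb R^k_+$. The cone on the right is polyhedral, and its dual is $L\cap\mathbb R^k_+$. Hence (3) holds if, and only if,

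$$\lambda y\ge\lambda y_0\qquad\text{for all }y\in P\text{ and }\lambda\in L\cap\mathbb R^k_+.$$

Every $\lambda\in L$ is constant on $F$, so this is (2).

(b): Here $N\subseteq L\cap\mathbb R^k_+$. The two cones coincide exactly when each extreme ray of the larger one contains an active row. So (1) and (4) are equivalent by (a) and Proposition 2.1(a).

For (5) we apply to $N$ the argument that Joswig and Ziegler [11, Theorem 5.1] use to test vertex–facet incidences for completeness. If $F$ is not efficient, then either $r=0$ or $\Delta(F)$ is a full nonempty simplex, and both (1) and (5) fail. If $F$ is efficient and $r=1$, all active rows are positive, $\Delta(F)=\{\emptyset\}$, and both hold.

Let $F$ be efficient with $r\ge2$. Then $Q=\{\lambda\in N:\sum_i\lambda_i=1\}$ is a polytope of dimension $r-1$. The sets $Q_i=\{\lambda\in Q:\lambda_i=0\}$ are proper, possibly empty, faces of $Q$. By Proposition 2.1(b), condition (1) holds exactly when $\bigcup_iQ_i$ is the whole boundary of $Q$.

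The complex $\Delta(F)$ is the union of the simplices on the sets $J_i=\{j\in\mathrm{id}(F):h_{ji}=0\}$. Since the rows are nonnegative and nonzero, a subfamily of the $Q_i$ has a common point if, and only if, the corresponding $J_i$ have a common element. By the nerve theorem [4], $\Delta(F)$ and $\bigcup_iQ_i$ are homotopy equivalent. The boundary of $Q$ is an $(r-2)$-sphere, and none of its proper subcomplexes has reduced homology in degree $r-2$. So (1) and (5) are equivalent. □

The condition in [6, Theorem 3.3(b)] says that $\Delta(F)$ is the boundary of the simplex on $\mathrm{id}(F)$. Theorem 3.1 allows any complex with the homotopy type of an $(r-2)$-sphere.

In general, the number of facets through a face of codimension three or more is not bounded in terms of $k$. For maximal efficient faces of $\tilde Y$ it is.

**Corollary 3.2.** *Suppose that $H\ge0$ and that the system $Hy\ge g$ is irredundant. If $F$ is a maximal efficient face of dimension $k-r$, where $2\le r\le k$, then*

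$$|\mathrm{id}(F)|\le\binom{k-\lfloor r/2\rfloor}{\lceil r/2\rceil-1}+\binom{k-\lceil r/2\rceil}{\lfloor r/2\rfloor-1}.$$

*For all such $k$ and $r$, equality occurs for some $P=Y+\mathbb R^k_+$ with $Y$ a polytope.*

**Proof.** Since $H\ge0$, we have $\dim P=k$. By irredundancy, the active rows correspond to the facets containing $F$, hence to the extreme rays of $N(F)$. By Theorem 3.1, $N(F)=L(F)\cap\mathbb R^k_+$. This is a cone over an $(r-1)$-polytope with at most $k$ facets. By the Upper Bound Theorem [15], the displayed number is the largest possible number of vertices of such a polytope.

For equality, write an extremal polytope as $\{z\in\mathbb R^{r-1}:Az\le b\}$ with $k$ inequalities and $b>0$, repeating an inequality if necessary. Put $L=\{\tau b-Az:\tau\in\mathbb R,\ z\in\mathbb R^{r-1}\}$. Then $L\cap\mathbb R^k_+$ is isomorphic to the cone over this polytope. Let $Y$ be any polytope with affine hull $L^\perp$. It is the face of $Y+\mathbb R^k_+$ that minimizes $b^{\mathrm T}y$, so it is efficient, and it satisfies (3). Thus $Y$ is a maximal efficient face with $N(Y)=L\cap\mathbb R^k_+$. □

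**Example 3.3.** In [6, Example 3.6], an edge in $\mathbb R^4$ has the dependent active rows

$$(1,0,1,0),\quad(0,1,1,0),\quad(1,0,0,1),\quad(0,1,0,1).$$

They span $\{\lambda:\lambda_1+\lambda_2=\lambda_3+\lambda_4\}$ and are, up to scaling, its only elementary vectors. So (4) holds. Also $r=3$ and $\Delta(F)$ is a 4-cycle, so (5) holds. This edge attains the bound of Corollary 3.2, which equals $k$ when $r=3$.

## 4. Application to recognizing and listing faces

From now on all data are rational. A face is specified by a set $J$ of row indices, as

$$F_J=\{y\in P:h_jy=g_j\text{ for }j\in J\}.$$

Linear programming determines in polynomial time whether $F_J$ is nonempty, what $\mathrm{id}(F_J)$ is, and whether $F_J$ is efficient. We first consider testing one face when only $H$ and $g$ are known. Part (b) below rests on the containment problem that Freund and Orlin [9] proved coNP-complete; we include a direct reduction.

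**Proposition 4.1.** *Consider deciding, from $H$, $g$ and $J$, whether the nonempty face $F=F_J$ is a maximal efficient face. Let $r=k-\dim F$.*

(a) *The problem is solvable in polynomial time if $\min\{r,\ \dim F,\ |\mathrm{id}(F)|-r\}$ is bounded by a constant.*

(b) *For $H$ of arbitrary sign, the problem is coNP-complete.*

**Proof.** (a): We may assume that $F$ is efficient. Each extreme ray of $L(F)\cap\mathbb R^k_+$ is determined by $r-1$ vanishing coordinates. This gives $\binom{k}{r-1}=\binom{k}{\dim F+1}$ candidates, and (2) is checked with one linear program for each. Alternatively, the span of each facet of $N(F)$ has a basis of $r-1$ active rows. Proposition 2.1(b) can therefore be checked on $\binom{|\mathrm{id}(F)|}{r-1}$ candidates. Under the hypothesis, one of these two numbers is polynomial.

(b): An efficient face is certified to be nonmaximal by a larger efficient face, so the problem is in coNP.

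Take a 3-CNF formula with $n\ge3$ variables and three distinct variables in each clause. Represent literals by $\pm z_i$. Let $Z$ be the set of $z\in[-1,1]^n$ for which the literals of each clause sum to at least $-2$. A satisfying assignment in $\{\pm1\}^n$ belongs to $Z$ and has $\|z\|_1=n$. Conversely, if $z\in Z$ and $\|z\|_1>n-1$, the sign vector of $z$ is at $\ell_1$-distance less than $1$ from $z$. Its clause sums exceed $-3$, so it satisfies the formula. Hence the formula is unsatisfiable exactly when $\|z\|_1\le n-1$ on $Z$.

Write $Z=\{z:Az\le b\}$, where $b>0$, and let $A_i$ be the $i$-th column of $A$. Let $H$ have the $2n$ rows $(b\pm(n-1)A_i)^{\mathrm T}$, let $g=0$, and let $F=\{y:Hy=0\}$. The map $(\tau,z)\mapsto\tau b-Az$ is injective and has image $L(F)$. It carries the cone $\{\|z\|_1\le(n-1)\tau\}$ onto $N(F)$, and the cone over $Z$ onto $L(F)\cap\mathbb R^k_+$. As $b\in N(F)$, the face $F$ is efficient. By (2), it is maximal exactly when the formula is unsatisfiable. □

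For $H\ge0$, condition (4) extends Algorithm MEF to any prescribed codimension $r$, without using extreme points.

**Algorithm MEF$(r)$**

*Step 1.* Generate the sets $J$ of $r$ linearly independent rows with $\sum_{j\in J}h_j>0$.

*Step 2.* Retain those for which $F_J$ is nonempty and of dimension $k-r$. Compute $\mathrm{id}(F_J)$ and discard repetitions.

*Step 3.* Output each remaining face that satisfies (4).

**Remark 4.2.** Every face that is output is a maximal efficient face, by Theorem 3.1. Conversely, let $F$ be a maximal efficient face of dimension $k-r$, and let $J$ index a basis of its active rows. Then $F_J=F$. The rows in $J$ are nonnegative and their span contains a positive vector, so their sum is positive. Hence $F$ is output. On an input of length $\ell$, the algorithm takes time $\ell^{O(r)}$.

## 5. Limits on listing maximal efficient faces

One might hope to do much better when the extreme points and rays are known and the output is small. A listing algorithm is *output-polynomial* if its running time is polynomial in the combined length $M$ of input and output, where a face $F$ is output as $\mathrm{id}(F)$. It is *output-quasi-polynomial* if its running time is $2^{(\log M)^{O(1)}}$. ETH asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\delta n})$.

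**Theorem 5.1.** *Let the input be an irredundant system $Hy\ge g$, with $H\ge0$ and $k$ variable, together with all extreme points and extreme rays of the pointed polyhedron $P$ that it defines.*

(a) *It is NP-complete to decide whether $P$ has a maximal efficient face of dimension less than $k-1$.*

(b) *No output-polynomial algorithm lists the maximal efficient faces of $P$ unless $\mathsf P=\mathsf{NP}$. No output-quasi-polynomial algorithm does so unless every problem in $\mathsf{NP}$ is solvable in quasi-polynomial time.*

(c) *Under ETH, the existence of a maximal efficient face of dimension $k-r$ cannot be decided in time $f(r)\,\ell^{o(r)}$ for any computable $f$, where $\ell$ is the input length.*

*These statements hold when $P$ is restricted to be a cone. They also hold for $k$-dimensional polytopes, if one row of $H$ is allowed to be negative.*

The proof follows the general pattern of [2], in which candidates that violate a constraint are absorbed by a short list of obvious solutions. Flow polyhedra were used for a hardness proof in [12]. The network below is designed so that it has only polynomially many paths.

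We reduce from the following problem. Given are disjoint nonempty sets $U_1,\dots,U_t$ with union $U$, where $t\ge3$, and a nonempty set of *conflicts*. Each conflict is a pair of elements from different sets $U_i$. A subset of $U$ is *free* if it contains no conflict, and it is a *selection* if it has exactly one element in each $U_i$. The question is whether a free selection exists. This is Multicolored Clique in the complementary graph. It is NP-complete, and under ETH it has no algorithm running in time $f(t)|U|^{o(t)}$ with $f$ computable [5, Chapters 13 and 14].

*The network.* For each $i$, take a directed path, the *trunk* of $i$, with one arc $e(i,c)$ for every conflict $c$. For each $u\in U_i$, take a directed path, the *branch* of $u$, with one arc $e(u,c)$ for every conflict $c$ containing $u$. This branch ends at the first node of the trunk of $i$, and consists of that node alone if it has no arcs. Otherwise all these paths are disjoint, and the order of their arcs is arbitrary. We call their arcs *gates*. A conflict $c=\{u,u'\}$ has the set of gates

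$$E_c=\{e(1,c),\dots,e(t,c),\,e(u,c),\,e(u',c)\}.$$

Add a source, a sink and the following arcs, allowing parallel arcs:

- for each $u$, a *start arc* from the source to the first node of its branch;
- for each $i$, an *end arc* from the last node of its trunk to the sink;
- for each gate, two *side arcs*, one from its tail to the sink and one from the source to its head.

Let $A_c$ be the set of the $2t+4$ side arcs of the gates in $E_c$.

Let $W$ be the space of *flows*, that is, of real vectors $x$ on the arcs that satisfy conservation at all nodes other than the source and sink. From now on a *path* means a directed source–sink path, identified with its incidence vector. The network is acyclic, so every nonnegative flow is a nonnegative combination of paths.

At most one gate leaves any node. A path is therefore determined by its first and last arcs, and there are only polynomially many paths. A path contains at most two side arcs. The paths with none are the *routes* $p_u$, $u\in U$, which consist of the start arc of $u$, its branch, its trunk and the end arc.

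For each conflict $c$, let $\rho_c$ equal $1$ on $E_c$, $-1$ on $A_c$, and $0$ elsewhere. It is a flow, because each gate is balanced at both ends by its own side arcs.

*The polyhedron.* Let $\Phi$ consist of the following linear forms on $W$:

$$x_a\quad(a\text{ a start or end arc}),\qquad x_e+x_a\quad(c\text{ a conflict},\ e\in E_c,\ a\in A_c).$$

All of them vanish on every $\rho_c$. Put

$$s_0=\sum_{\varphi\in\Phi}\varphi,\qquad s_i(x)=\sum_c\sum_{a\in A_c}\big(x_{e(i,c)}+x_a\big)\quad(i=1,\dots,t).$$

For $1\le i\le t$, the value $s_i(p_u)$ is positive if $u\in U_i$ and zero otherwise. So $s_1,\dots,s_t$ are linearly independent. The forms $s_0+\varphi$, $\varphi\in\Phi$, span the same space as $\Phi$, because their sum is a positive multiple of $s_0$. Choose $s_{t+1},\dots,s_k$ among them so that $s_1,\dots,s_k$ is a basis of $\operatorname{span}\Phi$.

The map $s=(s_1,\dots,s_k):W\to\mathbb R^k$ is onto, and every form in $\operatorname{span}\Phi$ is a linear function of $s(x)$. In particular, each $\varphi\in\Phi$ has a unique rational vector $d_\varphi$ with $\varphi(x)=s(x)d_\varphi$. For each path $p$ put $h_p=s(p)$, and abbreviate $h_{p_u}$ to $h_u$. Define

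$$P=\{y\in\mathbb R^k:h_py\ge0\text{ for all paths }p\},\qquad K=\operatorname{cone}\{h_p:p\text{ a path}\}.$$

The first lemma shows that $P$ has a short list of generators as well as a short list of inequalities.

**Lemma 5.2.** (a) *All $h_p$ are nonnegative. If $p$ is not a route, then $h_p>0$. If $u\in U_i$, then $h_u$ vanishes exactly in the coordinates $\{1,\dots,t\}\setminus\{i\}$.*

(b) *$P=\operatorname{cone}\{d_\varphi:\varphi\in\Phi\}$. Both $P$ and $K$ are pointed and $k$-dimensional, and $\eta=\sum_ph_p$ is an interior point of $K$.*

**Proof.** (a): Every form in $\Phi$ is nonnegative on paths. The first arc of a path is a start arc or a side arc, so $s_0(p)>0$. Hence $s_i(p)>0$ for $i>t$. Each of $s_1,\dots,s_t$ involves every side arc, so it is positive on every path other than a route. The values of these forms on routes were given above.

(b): We claim that

$$K=\{\lambda:\lambda d_\varphi\ge0\text{ for all }\varphi\in\Phi\}.$$

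The inclusion $\subseteq$ is clear. For the converse, let $\lambda=s(x)$, where $\varphi(x)\ge0$ for all $\varphi\in\Phi$. Put

$$\theta_c=\min_{a\in A_c}x_a,\qquad x'=x+\sum_c\theta_c\rho_c .$$

For $a\in A_c$ we have $x'_a=x_a-\theta_c\ge0$. For $e\in E_c$ we have $x'_e=\min_{a\in A_c}(x_e+x_a)\ge0$. The values on start and end arcs are unchanged and nonnegative. Thus $x'$ is a nonnegative combination of paths, and $\lambda=s(x')\in K$.

Since $P$ is the dual cone of $K$, Farkas' lemma gives $P=\operatorname{cone}\{d_\varphi\}$. Every arc lies on a path, so $\eta d_\varphi>0$ for all $\varphi$, and $\eta$ is interior to $K$. Also $K$ is pointed, because $K\subseteq\mathbb R^k_+$. By duality, $P$ is pointed and $k$-dimensional. □

**Lemma 5.3.** *The maximal efficient faces of $P$ are its efficient facets, together with one face of dimension $k-t$ for each free selection.*

**Proof.** The cone $K$ is the normal cone of the vertex $0$ of $P$. By Proposition 2.1, the maximal efficient faces of $P$ correspond to the faces of $K$ that are minimal among those containing a positive vector.

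For $S\subseteq U$, put $K_S=\operatorname{cone}\{h_u:u\in S\}$. The forms of the start arcs show that the vectors $h_u$ are linearly independent. By Lemma 5.2(a), $K_S$ contains a positive vector exactly when $S$ meets every $U_i$. We prove two claims.

*If $S$ is free, then $K_S$ is a face of $K$.* For each conflict $c$ choose $u_c\in c\setminus S$, and consider

$$\psi(x)=\sum_{u\notin S}x_{\mathrm{start}(u)}+\sum_c\sum_{a\in A_c}\big(x_{e(u_c,c)}+x_a\big).$$

This is a sum of members of $\Phi$, so it is a linear function of $s(x)$. It vanishes on the routes $p_u$ with $u\in S$, and it is positive on every other path. It therefore exposes $K_S$ as a face of $K$.

*If $S$ meets every $U_i$ and contains a conflict $c$, then $K_S$ is not a face of $K$.* The flow $x=\sum_{u\in S}p_u$ is at least $1$ on every gate in $E_c$. Hence $x-\rho_c$ is a nonnegative flow, and it equals $1$ on $A_c$. A decomposition of this flow gives positive weight to some path $p$ containing an arc $a\in A_c$. Now $s(x-\rho_c)=s(x)\in K_S$. If $K_S$ were a face, it would therefore contain $h_p$. Since $|A_c|>2$, some $a'\in A_c$ is not on $p$. The form $x_a-x_{a'}$ is a difference of two members of $\Phi$, so it is a linear function of $s(x)$. It vanishes on all routes and equals $1$ on $p$. Thus $h_p\notin K_S$, which proves the claim.

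Now let $G$ be a minimal face of $K$ containing a positive vector. Each extreme ray of $G$ is a face of $K$ and is spanned by some $h_p$. If one of these paths is not a route, then $h_p>0$. In that case $G$ is this ray, and it corresponds to an efficient facet of $P$. Otherwise $G=K_S$ for a set $S$ meeting every $U_i$. By the second claim, $S$ is free. By the first claim and the minimality of $G$, it is a selection.

Conversely, let $S$ be a free selection. Then $K_S$ is a $t$-dimensional face of $K$ that contains a positive vector. Its proper faces are the cones $K_{S'}$ with $S'\subsetneq S$, and they contain none. So $K_S$ corresponds to a maximal efficient face of dimension $k-t$, and different selections give different faces. Finally, every efficient facet is maximal, because the $k$-dimensional polyhedron $P$ is not itself efficient. □

**Proof of Theorem 5.1.** The vectors $h_p$ and $d_\varphi$ can be computed in time polynomial in $|U|$ by Gaussian elimination. Redundant rows and generators can then be removed by linear programming. By Lemma 5.2, this gives an irredundant system with $H\ge0$, together with all extreme rays of $P$ and its only extreme point $0$.

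(a): Hardness follows from Lemma 5.3. For membership in NP, a certificate is an efficient face with no positive active row, that is, an efficient face lying in no efficient facet.

(b): If there is no free selection, then $P$ has at most $m$ maximal efficient faces, where $m$ is the number of rows of $H$. Run the supposed listing algorithm for the time it is allowed on an output of $m$ faces. A free selection exists if, and only if, the algorithm fails to stop or outputs a face that is not a facet. This solves an NP-complete problem in polynomial, respectively quasi-polynomial, time.

(c): Take $r=t$. Since $\ell=|U|^{O(1)}$, Lemma 5.3 would give an algorithm for the selection problem running in time $f(t)|U|^{o(t)}$.

It remains to treat polytopes. Put $Y=\{y\in P:-\eta y\ge-1\}$. As $\eta$ is interior to $K$, we have $\eta>0$, and $Y$ is a pyramid with apex $0$. Its other vertices are the points $d/(\eta d)$, where $d$ spans an extreme ray of $P$. Its facets are the base and the truncated facets of $P$.

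The faces of $Y$ containing $0$ are the sets $G\cap Y$, with $G$ a nonempty face of $P$. Such a face has the same dimension and normal cone as $G$. Every other nonempty face of $Y$ is the base of some $G\cap Y$, and has normal cone $N(G)-\mathbb R_+\eta$. If this cone contains a positive vector, then so does $N(G)$, so such a face is never a maximal efficient face. The maximal efficient faces of $Y$ are thus the truncations of those of $P$, and the arguments for (a)–(c) apply unchanged. □

**Remarks 5.4.** (a) On the cones constructed above, Algorithm MEF of [6] outputs exactly the efficient facets. Indeed, the rows that are not positive come from routes, and since $t\ge3$ no two of them have a positive sum. It is therefore coNP-hard to decide whether the output of that algorithm is complete.

(b) The faces that are hard to find have exactly $t$ active rows, and these are independent. They are already covered by [6, Theorem 3.3] and are easy to recognize once found.

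(c) By Theorem 5.1(c), under ETH the exponent in the running time $\ell^{O(r)}$ of Algorithm MEF$(r)$ is optimal up to a constant factor.

## 6. Summary and conclusion

An efficient face is maximal exactly when its normal cone contains all the nonnegative vectors of its span. Equivalently, every point of the polyhedron is weakly dominated by a point of the affine hull of the face. This extends the theorem of Dauer and Gallagher to all faces. For nonnegative $H$, it gives a criterion in terms of zero pattern and rank, a sharp bound on degeneracy, and a polynomial listing algorithm for each fixed codimension. When the number of objectives and the codimension are unrestricted, no output-polynomial listing algorithm exists unless $\mathsf P=\mathsf{NP}$, even with both descriptions of the polyhedron at hand.

Theorem 5.1 leaves one special case open. Its instances with $H\ge0$ have no ideal point, and its bounded instances are described by the facets of $Y$ rather than those of $\tilde Y$. We do not know whether the problem remains NP-hard when $Y$ is bounded and all vertices and facets of $Y+\mathbb R^k_+$ are supplied.
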